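# Blind recovery of band-limited curves from their gradient synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient synchronization function $\operatorname{sign}\{X'(t)Y'(t)\}$ records whether two curves move in the same direction. It discards amplitudes, and when it switches it does not reveal which curve turned. We show when this loss can be undone. The curves are modelled as an arbitrary square-integrable stationary ergodic signal plus independent, nondegenerate Gaussian noise of any positive size, both limited to a known frequency band with Landau rate $L$. If each curve has more than $L$ local extrema per unit time, the synchronization function on the real line determines both curves up to order and scale, and hence every sliding-window Pearson correlation. If either curve has fewer than $L$, no such correlation is determined. The boundary case is not treated. The positive result follows from a factor theorem for any number of such curves: a jointly stationary process in the same band that vanishes at more than $L$ of their pooled extrema per unit time is a multiple of the derivative of one curve, however those extrema are chosen. Above the threshold, we estimate sliding-window correlations consistently from the empirical synchronization function of a single subject, as the record lengthens and the grid is refined.

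**Keywords:** blind separation, functional connectivity, functional data analysis, identifiability, Landau rate, zero crossings

## 1 Introduction

Time-varying association between brain signals is commonly described by Pearson correlations over sliding windows (Hutchison et al., 2013). Chen et al. (2024) showed that, for smooth curves, these correlations converge as the window shrinks to the gradient synchronization (GS) function
$$S_{XY}(t)=\operatorname{sign}\{X'(t)Y'(t)\}.$$
They summarized this function by its integral and by its number of switches, the gradient synchronization fluctuation (GSF). In functional magnetic resonance imaging (fMRI) data, they reported that both summaries separated diagnostic groups better than Pearson correlation did.

This raises the question of how much information the limit retains. One would expect very little, since $S_{XY}$ is a single binary trace made from two real-valued curves. Its switches are the extrema of $X$ and $Y$, pooled and stripped of their labels. We show that for band-limited curves the limit can nevertheless be inverted, provided that extrema are frequent enough.

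The closest earlier work concerns one signal whose own zero crossings are known. Logan (1977) proved that a band-pass signal spanning less than an octave is determined by its crossings up to scale, under a condition on the zeros it shares with its Hilbert transform. Eremenko and Novikov (2004) bounded the density of crossings for signals with a spectral gap, and Curtis and Oppenheim (1987) obtained uniqueness in higher dimensions through polynomial factorization. The natural benchmark is the Landau rate $L$, the measure of the frequency band divided by $2\pi$. It governs stable sampling (Landau, 1967; Olevskii & Ulanovskii, 2016) and the information dimension of Gaussian processes (Geiger & Koch, 2017).

These results do not resolve missing labels. A record of length $T$ admits exponentially many assignments of switches to curves, and a false assignment may be tailored to the realized data. A pigeonhole argument guarantees only that some true curve and some candidate curve share a quarter of the switches. For curves with equal rates, a comparison of Logan's type therefore needs more than $2L$ extrema per curve and unit time.

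We prove that the threshold is $L$, so that losing the labels does not raise it. The main result, Theorem 1, allows any number of dependent curves, any finite union of frequency intervals, non-Gaussian signals, and deletion of switches by a rule that may inspect the entire data. Its only distributional requirement, beyond stationarity and second moments, is an independent nondegenerate Gaussian component, as in smoothed analysis (Spielman & Teng, 2004).

The proof is guided by the general position theorem for algebraic curves (Arbarello et al., 1985) and uses Murray–von Neumann dimension (see Lück, 2002). The main new step is to perturb the curves while holding a data-dependent labelling fixed. This is possible because labels carry finitely many bits per unit time, too few to force Gaussian noise to satisfy a positive density of linear equations.

Section 2 gives the model, the factor theorem and an estimator. Section 3 contains the identification and consistency results, Section 4 evaluates the threshold for fMRI bands, and Section 5 discusses limitations. All proofs are in Section S1.

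## 2 Synchronization of band-limited curves

### 2.1 From pooled extrema to individual curves

A *band* is a finite union of nondegenerate compact intervals that is symmetric about zero. Fix a band $B$ of angular frequencies and put
$$L=|B|/(2\pi),\qquad B_\varepsilon=B+[-\varepsilon,\varepsilon].$$
A real, strictly stationary process $u$ is *band-limited* if $\mathbb E\{u(0)u(t)\}$ is the Fourier transform of a finite measure carried by $B$. We always use its version with analytic paths.

Consider $p\ge1$ curves $X_i=\Theta_i+\Xi_i$ on $\mathbb R$, under the following assumptions.

**(A1)** The signal $\Theta=(\Theta_1,\dots,\Theta_p)$ is stationary with band-limited components.

**(A2)** The noise $\Xi$ is a centred stationary Gaussian process independent of $\Theta$. Its spectral density matrix $\Sigma$ is bounded, vanishes outside $B$, and is continuous and positive definite in the interior of $B$.

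**(A3)** The signal $\Theta$ is centred and ergodic.

The signal may be zero, non-Gaussian, or driven by hidden connectivity states. Assumption (A2) holds when white measurement noise passes through the same ideal filter as the signal.

Let $Z_i$ be the zero set of $X_i'$. Almost surely these zeros are simple and the sets $Z_i$ are disjoint. By the formula of Rice (1944), the intensity of $Z_i$ is
$$\nu_i=\mathbb E\big[\,p_i\{\Theta_i'(0)\}\,|X_i''(0)|\,\big]<\infty, \tag{1}$$
where $p_i$ is the density of $\Xi_i'(0)$. For a process $u$ that is jointly stationary with the curves, the ergodic theorem gives the almost sure limit
$$\nu(u)=\lim_{T\to\infty}T^{-1}\,\#\{t\in[0,T]\cap(Z_1\cup\dots\cup Z_p):u(t)=0\}.$$
A *switch set* is a subset $\mathcal Z$ of $\bigcup_i Z_i$ obtained from the curves by a measurable rule that commutes with time shifts.

**Theorem 1**

(a) Assume (A1) and (A2), and let $u$ be any band-limited process that is jointly stationary with the curves. Almost surely on the event $\{\nu(u)>L\}$, there are an index $i$ and a constant $c$ such that $u(t)=cX_i'(t)$ for all $t$.

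(b) Assume also (A3). If a switch set $\mathcal Z$ has intensity less than $L$, there is a jointly stationary band-limited process that vanishes on $\mathcal Z$ and is almost surely not a multiple of any $X_i'$.

In part (a), $u$ may depend on the curves in any way, and $i$ and $c$ may be random. The hypothesis counts zeros shared with all $p$ curves together. It does not require $u$ to share more than $L$ zeros per unit time with any one of them.

### 2.2 Estimation

For $p=2$ write $(X,Y)$ for the curves and $\nu_X,\nu_Y$ for their rates. For a bounded interval $A$ of positive length, let $r_A(X,Y)$ be the Pearson correlation of the two paths with respect to the uniform distribution on $A$.

Suppose that we observe only a function $\widehat S_T$ on $[0,T]$ satisfying
$$\mathbb E\int_0^T 1\{\widehat S_T(t)\ne S_{XY}(t)\}\,dt=O(\delta_TT) \tag{2}$$
for a known positive sequence $\delta_T\to0$. The signs of products of difference quotients used by Chen et al. (2024) satisfy (2) with $\delta_T$ equal to the grid mesh, because they can be wrong only in grid intervals that contain an extremum.

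Write $\log^-x=\max(-\log x,0)$. For real $u,v\in L^2(\mathbb R)$ with Fourier transforms supported in $B_{1/T}$, define
$$Q_T(u,v)=\frac1{\delta_T}\int_0^T1\{\operatorname{sign}(uv)\ne\widehat S_T\}+\int_{\mathbb R}(u^2+v^2)+\int_0^T(\log^-|u|+\log^-|v|). \tag{3}$$
The last term keeps the fit from fading out over part of the record. Let $(\widehat u,\widehat v)$ be any measurable choice at which $Q_T$ is within 1 of its infimum, and let $\widehat X,\widehat Y$ be antiderivatives of $\widehat u,\widehat v$. The construction uses $B$ and $\delta_T$, but neither $\Sigma$ nor the law of $\Theta$.

## 3 Identification and asymptotic properties

We say that an observation *determines* a quantity if that quantity is almost surely a measurable function of it. In Theorem 2, $S_{XY}$ is observed on all of $\mathbb R$.

**Theorem 2** Assume (A1)–(A3) with $p=2$.

(a) Let $\min(\nu_X,\nu_Y)>L$. Suppose that $u,v$ are band-limited, that $(X,Y,u,v)$ is stationary, and that $\operatorname{sign}(uv)=S_{XY}$ almost everywhere. Then almost surely $(u,v)$ equals $(aX',bY')$ or $(aY',bX')$, with $ab>0$. In particular, $S_{XY}$ determines $r_A(X,Y)$ for every $A$.

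(b) Let $\nu_X<L$. For every $A$ and every measurable function $\psi$ of the paths $\operatorname{sign}X'$ and $Y$,
$$\mathbb P\{r_A(X,Y)=\psi\}=0.$$
In particular, $S_{XY}$ does not determine $r_A(X,Y)$. The same holds with $X$ and $Y$ interchanged.

(c) If $\nu_X>L>\nu_Y$, then $S_{XY}$ determines $X$ up to sign, and it determines the times of the extrema of $Y$.

The competitors in (a) need not have the same law as $(X',Y')$. Identification therefore does not rest on knowing the model.

The population GSF per unit time is $\zeta=\nu_X+\nu_Y$, which depends only on the two marginal laws. Theorem 2 gives it a different role. When $\nu_X=\nu_Y$, all sliding-window correlations can be recovered from the GS function if $\zeta>2L$, and none can if $\zeta<2L$.

**Corollary 1** Assume (A1)–(A3). If $\mathcal Z$ is a switch set and each $\mathcal Z\cap Z_i$ has intensity greater than $L$, then $\mathcal Z$ determines the standardized curves $X_i/\operatorname{sd}\{X_i(0)\}$, $i=1,\dots,p$, up to order and signs.

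For example, the average of the GS functions over all pairs of a network is
$$\bar S(t)=\frac{\{\sum_i\operatorname{sign}X_i'(t)\}^2-p}{p(p-1)}.$$
For even $p$ it jumps at every extremum. For odd $p$ an extremum is hidden whenever the other signs cancel, which is a data-dependent deletion. If each curve has more than $L$ visible extrema per unit time, this one step function determines all $p$ curves in the sense of Corollary 1.

The estimator (3) also applies to nonstationary signals, under the following alternative to (A1) and (A3).

**(A4)** The signal $\Theta$ is a bounded deterministic function whose distributional Fourier transform is supported in $B$. There is $H>0$ such that $\inf_t\mathbb E\,\#(Z_i\cap[t,t+H])>LH$ for $i=1,2$.

**Theorem 3** Let $p=2$, assume (A2), and fix a window length $\Delta>0$.

(a) Assume (2). Assume either (A4), or (A1) and (A3) with $\min(\nu_X,\nu_Y)>L$. Then, as $T\to\infty$,
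$$\frac1T\int_0^T\mathbb E\big|r_{[t,t+\Delta]}(\widehat X,\widehat Y)-r_{[t,t+\Delta]}(X,Y)\big|\,dt\to0 .$$

(b) Assume (A1) and (A3) with $\min(\nu_X,\nu_Y)<L$. There is $c>0$ such that, for every $t$, every estimator of $r_{[t,t+\Delta]}(X,Y)$ based on $S_{XY}$ has mean absolute error at least $c$.

## 4 Illustration for fMRI frequency bands

Suppose that both curves are Gaussian, with flat marginal spectra on $a\le|\lambda|\le b$. Then
$$\nu_X=\nu_Y=\frac1\pi\left\{\frac{3(b^5-a^5)}{5(b^3-a^3)}\right\}^{1/2},\qquad L=\frac{b-a}\pi .$$
The two rates cross at $b/a\approx4.52$. Table 1 evaluates them for the band used by Chen et al. (2024), a slightly narrower band, and the slow-4 and slow-5 bands (Zuo et al., 2010).

**Table 1.** Rates per second for flat Gaussian spectra

| Band (Hz) | Extrema per curve | Landau rate | Correlations determined |
|---|---|---|---|
| 0.010–0.100 | 0.155 | 0.180 | no |
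| 0.025–0.100 | 0.156 | 0.150 | yes |
| 0.027–0.073 | 0.116 | 0.092 | yes |
| 0.010–0.027 | 0.043 | 0.034 | yes |

In this idealized setting, a modest change of filter moves the GS function from one regime to the other. No row reaches the rate $2L$ required by the pigeonhole argument.

## 5 Discussion

Above the threshold, the GS function contains all the information in the sliding-window correlations, at every window length. Any loss then arises when it is discretized or reduced to scalar summaries.

The noise assumption cannot simply be removed. If $X'(t)=\{2+\cos(\varepsilon t+U)\}h(t)$, where $U$ is an independent uniform phase and the spectrum of $h$ lies well inside $B$, then $X'$ and $h$ have the same zeros. Note also that the recovered curves include their noise, as do the curves from which sliding-window correlations are ordinarily computed.

We have not treated the boundary case $\min(\nu_X,\nu_Y)=L$. Theorem 3 gives no convergence rate and does not cover a fixed sampling interval. The criterion (3) is not convex, and we make no claim about efficient computation.

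## S1 Proofs

### S1.1 Preliminaries

Write $f_i=X_i'$, $\theta=\Theta'$ and $\xi=\Xi'$, and let $\gamma$ be the law of $\xi$. Its spectral density $\lambda^2\Sigma(\lambda)$ is bounded and is positive definite almost everywhere on $B$. Constants $C$ may change from line to line.

Given $\Theta$, the vectors $(f_i(t),f_i'(t))$ and $(f_i(t),f_k(t))$, $i\neq k$, have uniformly bounded densities. A $C^1$ planar process with this property almost surely avoids the origin (Azaïs & Wschebor, 2009, Proposition 6.11). Thus the zeros are simple and the $Z_i$ are disjoint.

**Sampling.** For a band $B'\subset B_1$, let $PW(B')$ be the space of real $L^2$ functions with Fourier transform supported in $B'$, and put $L(B')=|B'|/(2\pi)$. Take $\eta>0$ with $B_1\subset(-\pi/\eta,\pi/\eta)$. Let $\varphi$ be a real function whose Fourier transform is smooth, is compactly supported in that interval, and equals $\eta$ near $B_1$. Then
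$$y(t)=\sum_ny(n\eta)\varphi(t-n\eta)$$
for $y\in PW(B')$, and in mean square for a band-limited process $y$.

For such a process, $y(n\eta)=O(|n|)$ almost surely. The series therefore gives entire paths whose derivatives grow at most polynomially on $\mathbb R$. Their Fourier transforms are supported in $B$, since $\int y\psi$ has second moment zero for every Schwartz function $\psi$ whose transform vanishes near $B$. On the cells $I_l=[l\eta,(l+1)\eta)$,
$$\sup_{I_l}|y^{(k)}|\le C_kM_l(y),\qquad M_l(y)=\sum_n\frac{|y(n\eta)|}{(1+|l-n|)^{2}}. \tag{S1}$$
We identify $PW(B')$ with a closed subspace of $\ell^2=\ell^2(\mathbb Z)$ through the samples $y(n\eta)$, and write $e_j$ for the unit vectors.

**Dimension.** A random subspace or operator is *equivariant* if shifting the underlying processes by $\eta$ shifts it by one index. For an equivariant closed subspace $E\subset\ell^2$ with orthogonal projection $P$, set $\dim E=\mathbb E P_{00}$. In $(\ell^2)^d$, sum the $d$ diagonal entries at index zero. In particular, $\dim PW(B')=\eta L(B')$.

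Dimension is additive over orthogonal sums and continuous under monotone limits. It vanishes only for the zero subspace, so nested subspaces of equal dimension coincide. For a bounded equivariant operator $R$ on $E$,
$$\dim E=\dim\ker R+\dim\overline{RE}. \tag{S2}$$
Indeed, let $U$ be the partial isometry in the polar decomposition of $R$. Its initial and final spaces have dimensions $\mathbb E\sum_j|U_{j0}|^2$ and $\mathbb E\sum_j|U_{0j}|^2$, with Frobenius norms for blocks. These agree by stationarity.

We also use the standard fact that an ergodic flow has an ergodic time-$\eta$ map for all but countably many $\eta$. Whenever the flow is ergodic, we choose such an $\eta$.

**Lemma S1** Assume (A1)–(A3). If a switch set $\mathcal Z$ has intensity $\nu<L(B')$, then $V=\{y\in PW(B'):y|_{\mathcal Z}=0\}$ is almost surely an infinite-dimensional vector space.

*Proof.* Impose vanishing at the first point of $\mathcal Z$ in each cell, then at the second, and so on. By (S2), step $n$ lowers the dimension by at most $\mathbb P\{\#(\mathcal Z\cap I_0)\ge n\}$. Hence $\dim V\ge\eta\{L(B')-\nu\}>0$. By the ergodic theorem, the projection onto $V$ has infinite trace. ∎

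### S1.2 Perturbation with fixed labels

A *selection* is a sequence of labels $\iota_l\in\{0,\dots,p\}$, jointly stationary with $(\theta,\xi)$ under shifts by $\eta$, with the following property for some constant $K$. If $\iota_l=i\ge1$, then $f_i$ has a zero $z_l\in I_l$, and
$$|f_i'|\ge1/K,\qquad|f_i''|\le K\quad\text{on }I_l .$$
Such a cell is *occupied*, and its zero $z_l$ is unique. All sequences defined through $z_l$ are set to zero at unoccupied cells. Put $\beta=\mathbb P(\iota_0\ne0)$.

For $d\in\{1,2\}$, consider the operator
$$PW(B')\to(\ell^2)^d,\qquad y\mapsto\big(y^{(r)}(z_l)\big)_{0\le r<d,\ l\in\mathbb Z}.$$
It is bounded by (S1). Denote its kernel by $V_d(B')$ and the closure of its range by $E_d(B')$. Write $E=E_1(B)$.

**Lemma S2** For any selection, band $B'\subset B_1$, index $i$ and $d\in\{1,2\}$, the following holds almost surely. For every $g\in V_d(B')$, multiplication by the sequence
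$$m_l=1\{\iota_l=i\}\,g^{(d)}(z_l)/f_i'(z_l)$$
satisfies $mE\subset E_1(B')$ if $d=1$, and $\{0\}\oplus mE\subset E_2(B')$ if $d=2$.

*Proof.* **Step 1: reduction to a variance.** Fix $k\in\mathbb Z$ and one of the $d$ copies of $\ell^2$. Let $a_j=(a^r_{jl})_{r,l}$ be the projection onto $E_d(B')^\perp$ of the vector $e_j$ in that copy, and put $|a_{jl}|^2=\sum_r(a_{jl}^r)^2$. Let $g_j$ be the projection of $e_{j+k}$ onto $V_d(B')$, and put $G_{jl}=\sum_{r\le3}\sup_{I_l}|g_j^{(r)}|$. These objects are measurable functions of $(f,\iota)$.

Rows and columns of a projection have norm at most one. With (S1) and Minkowski's inequality, this gives
$$\sum_l(|a_{jl}|^2+G_{jl}^2)\le C,\qquad\sum_j(|a_{jl}|^2+G_{jl}^2)\le C. \tag{S3}$$
Define
$$c_{jl}=a^{d-1}_{jl}\,g_j^{(d)}(z_l)/f'_{\iota_l}(z_l).$$
By (S3), this matrix has bounded absolute row and column sums, and hence bounded operator norm. Let
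$$\sigma^2=\mathbb E\operatorname{Var}_{y\sim\gamma}\Big\{\sum_lc_{0l}\,y_{\iota_l}(z_l)\Big\},$$
where the variance is taken with $(f,\iota)$ fixed.

It suffices to prove that $\sigma^2=0$. In that case, positive definiteness of the spectral density gives
$$\sum_{l:\,\iota_l=i}c_{jl}\exp(\sqrt{-1}\,\lambda z_l)=0$$
for almost all $\lambda\in B$, for each $i$ and $j$. Hence $\sum_{l:\iota_l=i}c_{jl}y(z_l)=0$ for all $y\in PW(B)$. As $j$, $k$ and the copy of $\ell^2$ vary, we obtain all pairs from families that span $E_d(B')^\perp$ and $V_d(B')$. The lemma then follows by linearity and continuity.

**Step 2: a coupling.** Fix $N\ge1$ and $s\in(0,1)$. On an enlarged probability space, write
$$\xi=\sqrt{1-s^2}\,\xi^\circ+s\chi,$$
where $\theta,\xi^\circ,\chi$ are independent and $\xi^\circ,\chi$ have law $\gamma$. This is achieved by rotating $\xi$ together with an independent copy.

Draw $(\chi^*,\iota^*)$ as a conditionally independent copy of $(\chi,\iota)$ given $(\theta,\xi^\circ,\iota_1,\dots,\iota_N)$. Put
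$$h=\chi^*-\chi,\qquad f^*=f+sh.$$
Then $(f^*,\iota^*)$ has the law of $(f,\iota)$, and $\iota_l^*=\iota_l$ for $1\le l\le N$. Starred objects below are computed from $(f^*,\iota^*)$. The variables $H_l=\sum_i\sup_{I_l}(|h_i|+|h_i'|)$ satisfy $\mathbb EH_l^2\le C$, uniformly in $N$ and $s$.

Define $\Lambda_j(y)=\sum_{l=1}^Nc_{jl}\,y_{\iota_l}(z_l)$ for $1\le j\le N$. We claim that
$$\lim_{s\to0}\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{j=1}^N|\Lambda_j(h)|=0. \tag{S4}$$

In an occupied cell $l\in[1,N]$ with label $i$, we have $f_i(z_l^*)=-sh_i(z_l^*)$. Thus $|z_l-z_l^*|\le KsH_l$, and Taylor expansion gives
$$z_l-z_l^*=s\,h_i(z_l)/f_i'(z_l)+O(s^2H_l^2).$$
Since $g_j^*$ vanishes to order $d$ at $z_l^*$,
$$(g_j^*)^{(d-1)}(z_l)=s\,(g_j^*)^{(d)}(z_l)\,\frac{h_i(z_l)}{f_i'(z_l)}+O(s^2H_l^2G^*_{jl}).$$
If $d=2$, then also $g_j^*(z_l)=O(s^2H_l^2G_{jl}^*)$.

Because $g_j^*\in PW(B')$ and $a_j\perp E_d(B')$, we have the exact identity
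$$\sum_{l\in\mathbb Z}\sum_{r<d}a_{jl}^r\,(g_j^*)^{(r)}(z_l)=0.$$
Insert the expansions, divide by $s$, and replace $g_j^*$ by $g_j$ in the leading term. With $t_j^2=\sum_{l\notin[1,N]}|a_{jl}|^2$, the Cauchy–Schwarz inequality and (S3) give
$$\sum_{j=1}^N|\Lambda_j(h)|\le Cs\sum_{l=1}^NH_l^2+\frac Cs\sum_{j=1}^Nt_j+C\Big(\sum_{l=1}^NH_l^2\Big)^{1/2}\Big(\sum_{j=1}^N\|g_j-g_j^*\|^2\Big)^{1/2}.$$
The first term has mean at most $CsN$. By stationarity and dominated convergence, $\sum_j\mathbb Et_j=o(N)$.

For the last term, approximate $g_0$ within $\epsilon$ in mean square by an $\ell^2$-valued Lipschitz function of finitely many samples $f(n\eta)$ and labels. The shifts of this function approximate $g_j$ and $g_j^*$ equally well. Except for boundedly many $j$ near the ends of $[1,N]$, the two approximations use the same labels, and their sample arguments differ by $O(s)$ in $L^2$. Therefore
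$$\limsup_{N\to\infty}N^{-1}\sum_{j=1}^N\mathbb E\|g_j-g_j^*\|^2\le C\epsilon+C_\epsilon s^2 .$$
Letting $s\to0$ and then $\epsilon\to0$ proves (S4).

**Step 3: anti-concentration.** Suppose that $\sigma^2>0$. Let $\Gamma$ be the covariance matrix of $(\Lambda_j(y))_{j\le N}$ for $y\sim\gamma$, with $(f,\iota)$ fixed. The spectral density, the sampling operator and the matrix $(c_{jl})$ are bounded, so $\|\Gamma\|\le C$. Also $N^{-1}\mathbb E\operatorname{tr}\Gamma\to\sigma^2$, because the part omitted from $\Lambda_j$ has variance at most $Ct_j^2$.

Consequently there are $\kappa,p_0>0$, independent of $s$, such that for large $N$ the event
$$\mathcal A=\{\Gamma\text{ has at least }2\kappa N\text{ eigenvalues}\ge\sigma^2/4\}$$
has probability at least $p_0$.

On $\mathcal A$, for all sufficiently small $\delta\in(0,\kappa)$ and every $b\in\mathbb R^N$,
$$\gamma\Big\{y:\sum_j|\Lambda_j(y)-b_j|\le\delta^2N\Big\}\le2^N(C\delta)^{\kappa N}. \tag{S5}$$
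To see this, note that at most $\delta N$ of the differences can exceed $\delta$, and that there are at most $2^N$ choices for their indices. For each choice, the remaining subvector must lie in a fixed ball of radius $\delta\sqrt N$. By interlacing, its covariance has at least $n=\lceil\kappa N\rceil$ eigenvalues of size at least $\sigma^2/4$. Its projection onto $n$ corresponding eigenvectors has density at most $C^n$, and the projected ball has volume at most $(2\pi e\delta^2N/n)^{n/2}$. This gives (S5).

Let $\pi_N$ be the conditional probability, given $(\theta,\xi^\circ)$, of the realized word $(\iota_1,\dots,\iota_N)$. There are at most $(p+1)^N$ words, so
$$\mathbb P\{\pi_N<(2p+2)^{-N}\}\le2^{-N}.$$
Given all unstarred variables, the law of $\chi^*$ is bounded above by $\gamma/\pi_N$, because $\chi$ is independent of $(\theta,\xi^\circ)$. Applying (S5) with $b_j=\Lambda_j(\chi)$ yields
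$$\mathbb P\Big\{\mathcal A,\ \sum_j|\Lambda_j(h)|\le\delta^2N\Big\}\le2^{-N}+\{(4p+4)(C\delta)^\kappa\}^N.$$
Fix $\delta$, independently of $s$, so that the right side tends to zero. Then $\liminf_NN^{-1}\mathbb E\sum_j|\Lambda_j(h)|\ge p_0\delta^2$ for every $s$. This contradicts (S4). ∎

We will twice use the following observation. If a bounded real sequence $m$ satisfies $mE\subset E$, then self-adjointness implies that $m$ commutes with the projection $P$ onto $E$. Thus $P_{jl}=0$ whenever $m_j\ne m_l$, and
$$1\{m\in J\}\,E\subset E\quad\text{for every }J\subset\mathbb R. \tag{S6}$$

**Lemma S3** If $(\theta,\xi,\iota)$ is ergodic under the shift by $\eta$, then $\dim E=\min(\beta,\eta L)$.

*Proof.* The upper bound follows from (S2) and the support of $E$. Suppose that $\dim E<\beta$. By ergodicity, there are almost surely occupied cells $l$ with $e_l\notin E$. Retain only these cells. This defines a new selection, with spaces $E^\dagger$ and $V^\dagger$ in place of $E$ and $V_1(B)$. The unit vectors of the discarded cells belong to $E$, so $E^\dagger\subset E$. Hence $E^\dagger$ contains no $e_l$.

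Take $g\in V^\dagger$, and let $m$ be the sequence in Lemma S2 for the new selection, with $d=1$, $B'=B$ and any $i$. Since $m\in\ell^2$, every level set of a nonzero value is finite. Evaluations at finitely many distinct points are linearly independent on $PW(B)$, because a nonzero exponential polynomial cannot vanish on an interval. By (S6), $E^\dagger$ would therefore contain $e_l$ for each $l$ in such a level set. It follows that $m=0$.

This holds for every $i$, and $g'\in PW(B)$, so $g'\in V^\dagger$. By iteration, all derivatives of $g$ vanish at a retained point, and $g=0$ by analyticity. Thus $V_1(B)\subset V^\dagger=\{0\}$, and (S2) gives $\dim E=\eta L$. ∎

### S1.3 Proof of Theorem 1

**(a)** If necessary, place $u$ and $(\Theta,\Xi)$ on one space, conditionally independently given the curves. This preserves stationarity.

Pass to an ergodic component of $(\Theta,\Xi,u)$. The process $\Xi$ is mixing, so its product with each ergodic component of $\Theta$ is ergodic. By uniqueness of the ergodic decomposition, (A2) holds in almost every component. Finite second moments and the pathwise spectral supports are also preserved. We may thus assume joint ergodicity, $u\not\equiv0$, and that $\nu(u)$ is a constant greater than $L$.

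*The selection.* Consider the points counted by $\nu(u)$. Discard those within distance $\eta$ of another point of $\bigcup_i Z_i$, or of a zero of the corresponding $f_i'$. For small $\eta$ the remaining intensity exceeds $L$. Fix such an $\eta$ with ergodic time-$\eta$ map. Next retain only points whose cells satisfy
$$\inf_{I_l}|f_i'|\ge1/K,\qquad M_l(u)+\sum_kM_l(f_k)\le K.$$
For large $K$ this gives a selection with $\beta>\eta L$, and Lemma S3 gives $\dim E=\eta L$. By (S1), each derivative of $u$ and of the $f_k$ is bounded on the selected set $W=\{z_l\}$.

*Claim.* Let $y$ be a fixed finite linear combination of $u$, the $f_k$ and their derivatives. If $y$ vanishes on $W$, then for each $i$ the sequence
$$m_l=1\{\iota_l=i\}\,y'(z_l)/f_i'(z_l)$$
equals a deterministic constant on all occupied cells.

To prove the claim, take a real Schwartz function $w$ with $w(0)=1$ and spectrum in $[-1,1]$, and put $w_n(t)=w(t/n)$. For $n\ge1/\varepsilon$ we have $w_ny\in V_1(B_\varepsilon)$, and $(w_ny)'=w_ny'$ on $W$. Apply Lemma S2 and let $n\to\infty$. Dominated convergence gives $mE\subset E_1(B_\varepsilon)$.

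As $\varepsilon\downarrow0$, the intersection of these spaces contains $E$ and has dimension at most $\eta L$. It therefore equals $E$, and $mE\subset E$.

If $m$ were not constant on occupied cells, a threshold on $m$ would divide them into two selections with occupation probabilities $\beta',\beta''>0$. By (S6), $E$ would be the orthogonal sum of their sample spaces. Lemma S3 would then give
$$\eta L=\min(\beta',\eta L)+\min(\beta'',\eta L).$$
This is impossible, since $\beta'+\beta''>\eta L$. The claim follows.

*Only one label occurs.* By analyticity and ergodicity, there is a least $k\ge1$ such that $u^{(k)}$ does not vanish identically on $W$, and it is deterministic. Apply the claim to $y=u^{(k-1)}$. For some $i$ the constant is nonzero, so every occupied cell has label $i$.

*Proportionality.* Applied to $u$, the claim now gives a constant $c$ such that $v=u-cf_i$ and $v'$ both vanish on $W$. Suppose that $v\not\equiv0$. Let $k\ge2$ be least such that $v^{(k)}$ does not vanish identically on $W$, and put $y=v^{(k-2)}$. Then $y=y'=0$ on $W$. The claim applied to $y'$ shows that $y''=c'f_i'$ on $W$, with $c'\ne0$.

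Apply Lemma S2 with $d=2$ to $w_ny$ and let $n\to\infty$. This gives $\{0\}\oplus E\subset E_2(B_\varepsilon)$. The projection of $E_2(B_\varepsilon)$ onto its first coordinate thus has a kernel of dimension at least $\eta L$, while the closure of its range contains $E$. By (S2),
$$2\eta L\le\dim E_2(B_\varepsilon)\le\eta L(B_\varepsilon).$$
This fails for small $\varepsilon$. Hence $u=cf_i$.

**(b)** Let $V$ be the space in Lemma S1 with $B'=B$. Given the curves, let $u$ be centred Gaussian with covariance equal to the reproducing kernel of $V$ in $L^2(\mathbb R)$. This construction commutes with all shifts. The kernel is dominated, in the positive semidefinite order, by that of $PW(B)$, so $u$ is band-limited. It vanishes on $\mathcal Z$. Since $V$ is infinite-dimensional, its conditional law gives probability zero to each of the $p$ lines spanned by the $f_i$. ∎

### S1.4 Proofs of Theorem 2(a), Theorem 2(c) and Corollary 1

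In Theorem 2(a), neither $u$ nor $v$ is identically zero, and $uv$ vanishes at every switch of $S_{XY}$. Thus
$$\nu(u)+\nu(v)\ge\nu_X+\nu_Y>2L.$$
By Theorem 1, one of $u,v$ is a nonzero multiple of $X'$ or $Y'$. Say $u=aX'$. Then $v$ vanishes at all zeros of $Y'$, so $\nu(v)>L$. Theorem 1 and disjointness of the zero sets give $v=bY'$. Equality of the signs gives $ab>0$.

Now let $(X^*,Y^*)$ be a conditionally independent copy of $(X,Y)$ given $S_{XY}$. The two pairs are jointly stationary, because the conditioning $\sigma$-field is shift invariant. By the preceding paragraph, their correlations on every $A$ agree. A random variable that equals its conditionally independent copy is measurable with respect to the conditioning $\sigma$-field. This proves (a).

For (c), Theorem 1 shows that $(X^*)'$ is a multiple of $X'$ or $Y'$. Its zeros have density $\nu_X\ne\nu_Y$, which excludes $Y'$. Time averages of the curves and their squares then give $X^*=\pm X$. Removing the extrema of $X$ from the switches leaves those of $Y$.

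For Corollary 1, take a conditionally independent copy given $\mathcal Z$. Each $(X_i^*)'$ is a nonzero multiple of some $X_k'$. Different $i$ give different $k$, since their zero sets are disjoint. Time averages again fix location and scale. ∎

### S1.5 Proof of Theorem 2(b)

Write $f=X'$, let $Z$ be its zero set, and put $\langle t\rangle=1+|t|$.

**A direction that preserves the zeros.** Choose a band $B'$ with $L(B')>\nu_X$, and $\varepsilon>0$ such that $B'_\varepsilon$ lies in the interior of $B$ and excludes zero. By Lemma S1, we can choose a nonzero $y\in PW(B')$ that vanishes on $Z$ and is a measurable function of $Z$. For instance, take the first nonzero column of the projection, in a fixed enumeration.

Multiply $y$ by a nonzero real Schwartz function with spectrum in $[-\varepsilon,\varepsilon]$. The product is the derivative of a nonzero Schwartz function $G$ with spectrum in $B'_\varepsilon$. Since $\Sigma^{-1}$ is bounded there, $(G,0)$ belongs to the Cameron–Martin space of $\Xi$. Write $\|G\|_{\mathcal H}$ for its norm.

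We need two almost sure facts. The first is
$$\inf_t\langle t\rangle^3\{|f(t)|+|f'(t)|\}>0. \tag{S7}$$
Let $0<x<1$. Outside an event of probability $Cx^{1/2}$, we have $|f'|+|f''|\le x^{-1/4}$ on $[0,1]$. If also $|f|+|f'|\le x$ somewhere in $[0,1]$, then $|f|+|f'|\le2x^{3/4}$ at a point of a grid of mesh $x$. The bounded density of $(f,f')$ bounds this probability by $Cx^{-1}x^{3/2}$. Take $x=\langle n\rangle^{-3}$ on $[n,n+1]$. The Borel–Cantelli lemma and simplicity of the zeros give (S7).

The second fact is that
$$b\mapsto r_A(X+bG,Y)\quad\text{has finite level sets.} \tag{S8}$$
By analyticity and (S7), neither $G$ nor any $X+bG$ is constant on $A$. The same is true of $Y$. The function in (S8) therefore has the form $(c_0+c_1b)/\sqrt{q(b)}$, where $q$ is a quadratic polynomial with no real root.

Here $c_0$ is a nonzero multiple of $\operatorname{Cov}_A(X,Y)$, which is almost surely nonzero. Indeed, there are countably many deterministic Cameron–Martin directions $(F,0)$ whose restrictions $F|_A$ are dense in $L^2(A)$. Along at least one of them, the covariance is a nonconstant affine function of the corresponding Gaussian coordinate. An infinite level set in (S8) would then force $q$ to be the square of an affine function, which is impossible.

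**Conditioning on a finite record.** Let $\mathcal S_T$ be generated by $\operatorname{sign}f$ on $[-T,T]$. Draw $G_T$ from the conditional law of $G$ given $\mathcal S_T$, conditionally independently of everything else. Then $G_T$ has the law of $G$, and $G_T'$ vanishes on $Z\cap[-T,T]$. Since $G$ is measurable with respect to $\bigvee_T\mathcal S_T$, we have $G_T\to G$ uniformly, in probability. Likewise, choose $\psi_T\to\psi$ in probability with $\psi_T$ measurable with respect to $\mathcal S_T\vee\sigma(Y)$.

Conditionally on $\Theta$, the weighted Kac–Rice formula states that, for measurable $\Phi\ge0$,
$$\mathbb E\sum_{\substack{z_1<\dots<z_n\\ z_k\in Z}}\Phi(z,\Xi)=\int_{z_1<\dots<z_n}\mathbb E\Big[\Phi(z,\Xi)\prod_k|f'(z_k)|\ \Big|\ f(z_1)=\dots=f(z_n)=0\Big]\,p_z(0)\,dz,$$
where $p_z$ is the density of the nondegenerate Gaussian vector $(f(z_k))_k$. See Azaïs and Wschebor (2009, Theorem 6.4) for continuous weights. Both sides define measures, so the identity extends to measurable weights.

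Thus, given $(\Theta,\mathcal S_T,G_T)$, the noise has the Gaussian law conditioned on the observed zeros, reweighted by
$$\omega=\prod_{z\in Z\cap[-T,T]}|f'(z)|\times1\{f\text{ has the observed signs on }[-T,T]\}.$$
The direction $(G_T,0)$ respects the linear constraints. Condition further on the Gaussian component orthogonal to it. Then $Y$ and $\psi_T$ are fixed, and $X=X_\perp+aG_T$, where $X_\perp$ is fixed and the scalar $a$ has density
$$\varrho(a)\propto\omega(a)\exp(-a^2\|G_T\|_{\mathcal H}^2/2).$$

**The conditional law is spread out.** For $K\ge1$, let $\mathcal B_{K,T}$ be the event on which the following hold:

- $|f|+|f'|\ge K^{-1}\langle t\rangle^{-3}$ and $|G_T'|+|G_T''|\le K\langle t\rangle^{-5}$ for all $t$;
- $\sum_{z\in Z}\langle z\rangle^{-2}\le K$ and $\|G_T\|_{\mathcal H}\le K$;
- $|f(\pm T)|\ge\langle T\rangle^{-3}$.

By (S7) and the preceding construction, $\epsilon_K=\limsup_T\mathbb P(\mathcal B_{K,T}^c)$ tends to zero as $K\to\infty$.

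Put $\delta=1/(2K^3)$. On $\mathcal B_{K,T}$ and for $|b|\le\delta$, the function $f+bG_T'$ has no double zero and does not vanish at $\pm T$. Its number of zeros in $[-T,T]$ is therefore constant in $b$. The original zeros persist, so the signs are unchanged. Moreover,
$$\prod_{z\in Z\cap[-T,T]}\big|1+bG_T''(z)/f'(z)\big|\ge1-\delta K^3=\tfrac12.$$
Hence $\omega(a\pm b)\ge\omega(a)/2$. Comparing the Gaussian factors gives $\varrho(a)\le2\{\varrho(a+b)+\varrho(a-b)\}$.

Average this inequality over $b\in[0,\delta]$ and integrate. For every $\rho>0$,
$$\mathbb P\big\{\mathcal B_{K,T},\ |r_A(X,Y)-\psi_T|\le\rho\big\}\le\frac2\delta\int_{-\delta}^\delta\mathbb P\big\{|r_A(X+bG_T,Y)-\psi_T|\le\rho\big\}\,db.$$
Letting $T\to\infty$ and then $\rho\to0$ gives
$$\mathbb P\{r_A(X,Y)=\psi\}\le\epsilon_K+\frac2\delta\,\mathbb E\int_{-\delta}^\delta1\{r_A(X+bG,Y)=\psi\}\,db.$$
The integral vanishes by (S8). Letting $K\to\infty$ completes the proof. ∎

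### S1.6 Proof of Theorem 3

**(a)** Choose a real Schwartz function $w$ with spectrum in $[-1,1]$ and $w\ge1$ on $[0,1]$. The pair $w(t/T)\,(X'(t),Y'(t))$ is admissible in (3) and has the correct signs. The variables $X'(t)$ and $Y'(t)$ have bounded densities and second moments, uniformly in $t$. Together with (2), this gives
$$\mathbb EQ_T(\widehat u,\widehat v)\le CT. \tag{S9}$$

Shift $(\Theta,\Xi,\widehat u,\widehat v)$ by an independent time $\tau$ that is uniform on $[0,T]$. By (S9) and Bernstein's inequality,
$$\mathbb E\big\{|\widehat u^{(k)}(\tau+t)|^2+|\widehat v^{(k)}(\tau+t)|^2\big\}\le C_k\qquad\text{for all }t\text{ and }k.$$
The same bounds hold for $\Theta$ and $\Xi$. The shifted processes are therefore tight in $C^\infty(\mathbb R)$.

Every subsequential limit $(\Theta,\Xi,u,v)$ is stationary and has finite second moments. Its noise has the original law and is independent of its signal. Integrals against Schwartz functions pass to the limit by the uniform moment bounds, so all components are band-limited to $B$.

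By (S9) and Fatou's lemma, $\log^-|u(0)|$ and $\log^-|v(0)|$ are integrable. Hence $u(0)v(0)\ne0$ almost surely. By (S9) and (2), the probability that $(\widehat u\,\widehat v\,X'Y')(\tau)<0$ is $O(\delta_T)$. The portmanteau theorem and stationarity then give $\operatorname{sign}(uv)=S_{XY}$ almost everywhere in the limit.

In the limit, both curves almost surely have more than $L$ extrema per unit time. This is immediate in the stationary ergodic case. Under (A4), Rice's formula expresses the expected count on $[t,t+H]$ as the integral of a continuous function of $(\Theta_i',\Theta_i'')$. The uniform lower bound thus holds for every limit of shifts of $\Theta$. By (1), both rates exceed $L$ in almost every ergodic component.

The first paragraph of Section S1.4 now applies, and $(u,v)$ equals $(aX',bY')$ or $(aY',bX')$ with $ab>0$. The absolute difference between the fitted and true correlations on $[0,\Delta]$ is a bounded function of the derivatives. It is continuous and equal to zero at almost every limit point, so its expectation tends to zero. This expectation is the integral in the theorem.

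**(b)** The smallest mean absolute error is attained by a conditional median given $S_{XY}$. It is positive by Theorem 2(b), and it does not depend on $t$ by stationarity. ∎

## References

Arbarello E., Cornalba M., Griffiths P. A., & Harris J. (1985). *Geometry of algebraic curves, Volume I*. Springer.

Azaïs J.-M., & Wschebor M. (2009). *Level sets and extrema of random processes and fields*. Wiley.

Chen Y., Lin S.-C., Zhou Y., Carmichael O., Müller H.-G., & Wang J.-L. (2024). Gradient synchronization for multivariate functional data, with application to brain connectivity. *Journal of the Royal Statistical Society Series B*, 86, 694–713.

Curtis S. R., & Oppenheim A. V. (1987). Reconstruction of multidimensional signals from zero crossings. *Journal of the Optical Society of America A*, 4, 221–231.

Eremenko A., & Novikov D. (2004). Oscillation of Fourier integrals with a spectral gap. *Journal de Mathématiques Pures et Appliquées*, 83, 313–365.

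Geiger B. C., & Koch T. (2017). On the information dimension of multivariate Gaussian processes. arXiv:1712.07863.

Hutchison R. M., et al. (2013). Dynamic functional connectivity: Promise, issues, and interpretations. *NeuroImage*, 80, 360–378.

Landau H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica*, 117, 37–52.

Logan B. F. (1977). Information in the zero crossings of bandpass signals. *Bell System Technical Journal*, 56, 487–510.

Lück W. (2002). *$L^2$-invariants: Theory and applications to geometry and K-theory*. Springer.

Olevskii A., & Ulanovskii A. (2016). *Functions with disconnected spectrum*. American Mathematical Society.

Rice S. O. (1944). Mathematical analysis of random noise. *Bell System Technical Journal*, 23, 282–332; concluded in 24 (1945), 46–156.

Spielman D. A., & Teng S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 385–463.

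Zuo X.-N., et al. (2010). The oscillating brain: Complex and reliable. *NeuroImage*, 49, 1432–1445.
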